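# Signal Leakage in Spatial Resource Competition: Tight Bounds between Private and Public Signaling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-location resource competition model of Yang, Iyer and Frazier, private signals can yield more social welfare than public ones, provided that no signal leaks. We determine how much of this advantage can survive leakage. Call a mechanism *$k$-robust* if none of the $N$ agents wants to change her action after seeing the signals of any $k$ others. We keep the model's curvature assumptions and let the principal select the equilibrium. For every fixed nondegenerate prior and all $0\le k<N$, the largest possible ratio of optimal $k$-robust welfare to optimal public welfare is

$$\Theta\left(\frac{N}{K\,\min\{K,\ \log_2(2N/K)\}}\right),\qquad K=k+1 .$$

In particular, the ratio is bounded uniformly in $N$ only when a constant fraction of all signals can leak. The upper bound holds for arbitrary moving costs. The lower bound comes from an explicit mechanism, and holds for power and affine sharing functions on an open set of nearly equal costs. For a family of large affine markets, we also find the exact limiting fraction of the social optimum that survives $k$ leaks. After a small change of costs in that family, a single leak reduces welfare by a factor of order $N$.

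## 1 Introduction

We consider a principal who knows whether a resource is available at some location, and who advises a group of competing agents on whether to travel there. A ride-hailing platform that learns of a surge in demand is a typical case. If it tells every driver, so many may come that little is left after travel costs. If it tells only a few, those few earn a substantial surplus.

Yang, Iyer and Frazier [13] formalized this problem. They gave a polynomial-time algorithm for optimal private signaling, and a linear program for public signaling with threshold equilibria. In their experiments, private signaling is most useful when the agents have similar costs. They also point out its weakness: drivers talk to each other, and private signaling presumes that they do not. This is one of their main reasons for studying public signals.

A driver, however, usually hears from a few colleagues rather than from the whole fleet. A principal who switches to public signals is protecting herself against far more leakage than she faces. How far can she improve on the best public mechanism if each agent sees at most $k$ other signals? How large must $k$ be before no substantial improvement is possible? We answer both questions up to factors that depend only on the prior.

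### 1.1 Overview of Model and Main Results

We use the model of [13]. Each of $N$ agents may pay a moving cost to share a resource that is either present or absent. Let $\mathrm{OPT}_k$ be the best expected welfare of a mechanism whose equilibrium survives when each agent sees any $k$ other signals. Then $\mathrm{OPT}_0$ is the optimal private welfare, and $\mathrm{OPT}_{N-1}$ equals the optimal public welfare $\mathrm{PUB}$. Throughout, we write

$$K=k+1,\qquad \ell=\log_2\frac{2N}{K},\qquad G=G(N,k)=\frac{N}{K\min\{K,\ell\}} .$$

Our main result is that, for every fixed nondegenerate prior,

$$\sup\ \frac{\mathrm{OPT}_k}{\mathrm{PUB}}=\Theta\big(G(N,k)\big)\qquad\text{uniformly in } 0\le k<N .$$

The supremum is over all $N$-agent instances that satisfy the assumptions of [13] and have $\mathrm{PUB}>0$. Thus the largest advantage of private signaling is of order $N$ without leakage. It falls like $N/k^2$ until $k$ is about $\log N$. After that it falls more slowly, like $N/(k\log(2N/k))$.

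Section 3 gives the upper bound (Theorem 1), which allows any finite signal set, mixed strategies and arbitrary costs. Section 4 gives a matching mechanism (Theorem 2). It applies to the sharing functions $F(n)=n^{-\alpha}$ used in the experiments of [13], with costs in a narrow interval.

Section 5 studies a family of large markets with affine sharing. With equal costs, the fractions of the social optimum that survive $0,1,2$ leaks tend to $1$, $16/27$ and $1/4$, and we give a formula for every fixed $k$ (Theorem 3). With slightly unequal costs, one leak leaves the principal asymptotically no better off than under full disclosure (Theorem 4). The loss is then a factor of order $N$, the largest that Theorem 1 allows.

### 1.2 Related Work

The model belongs to the Bayesian persuasion framework [8]. The algorithms of [13] were extended in [14] to singleton congestion games with a constant number of resources, and [5] studies information design for spatial resource allocation. In [11], the gains from signaling are bounded in terms of the price of anarchy.

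The closest work is that of Haghtalab, Qiao and Yang [6], who introduced persuasion that is robust to $k$ leaked signals. Their receivers impose no externalities on each other, and their sender always prefers more adopters. Their main definition is therefore one-sided: leaks must not discourage adopters. They bound the loss relative to private persuasion by $\Theta(\min\{2^k,N\})$ for supermodular objectives and by $\Theta(k)$ for submodular ones. They also consider the two-sided requirement that nobody changes her action. In their setting, they report that only public schemes satisfy it once $k\ge2$ [6, footnote 9 and Proposition A.2].

We use the two-sided requirement, because extra movers are what a congested market needs to avoid. With congestion the conclusion is very different. Mechanisms with strict incentives can beat public signaling by an unbounded factor whenever $k=o(N)$. A separate line of work, such as [2], assumes that the principal knows who observes which messages.

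Our proofs borrow several ideas. Comparing two agents who hold the same information but act differently is the reasoning behind agreement and no-trade theorems [1, 10]. Chebyshev polynomials describe what a few coordinates reveal about a distribution in approximate inclusion–exclusion [9] and bounded indistinguishability [3]. The trade-off between degree and coefficient size in the approximate version is studied in [4, 7]. Interpolation at perfect squares appears in the dual polynomial for OR [12]. What is new here is the two-way reduction between robust welfare and such a polynomial problem, and the resulting rate.

## 2 Model and Preliminaries

### 2.1 Model

There are $N\ge2$ agents with moving costs $0\le r_1\le\dots\le r_N$. The resource level is $\theta\in\{0,1\}$. Agent $i$ either stays ($a_i=0$) and gets $0$, or moves ($a_i=1$) and gets $\theta F(n)-r_i$. Here $n=\sum_j a_j$ is the number of movers and $F:[N]\to(0,\infty)$ is the sharing function. Welfare is the sum of the agents' utilities. Let $H(n)=nF(n)$, with $H(0)=0$. The following assumption from [13] is in force throughout.

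**Assumption 1.** $F$ is nonincreasing and convex, and $H$ is nondecreasing and concave.

As a convention, set $F(0)=F(1)$ and $F(N+1)=F(N)$. For $0\le n\le N$, define

$$\Delta(n)=F(n)-F(n+1),\qquad \eta(n)=\frac{n\Delta(n)}{F(n+1)} .$$

The quantity $\Delta(n)$ is the congestion caused by one more mover, and it is nonincreasing on $1\le n\le N$. The elasticity $\eta(n)$ lies in $[0,1]$, because $H(n+1)-H(n)=F(n+1)-n\Delta(n)\ge0$.

### 2.2 Information structure

The common prior is $\mu=\mathbb P(\theta=1)\in(0,1)$, and we write $\beta=\min\{\mu,1-\mu\}$. A mechanism consists of a finite signal set $\Sigma$ and, for each $\theta$, a distribution over signal profiles $s\in\Sigma^N$. Agent $i$ receives $s_i$. The mechanism is public if all agents always receive the same signal.

### 2.3 Strategies and robust equilibrium

Agent $i$ moves with probability $p_i(s_i)$, independently of everything else given her signal. Her gain from moving is

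$$X_i=\theta F\Big(1+\sum_{j\ne i}a_j\Big)-r_i .$$

**Definition 1.** A mechanism, together with a strategy profile $p$, is *$k$-robust* if the following holds. For every $J\subseteq[N]$ with $|J|\le k+1$, every $i\in J$, and every value of $s_J=(s_j)_{j\in J}$ that has positive probability,

$$\mathbb E[X_i\mid s_J]\ge0\ \text{ if }p_i(s_i)>0,\qquad \mathbb E[X_i\mid s_J]\le0\ \text{ if }p_i(s_i)<1 .$$

Equivalently, $p$ remains a Bayes–Nash equilibrium in every network in which each agent observes at most $k$ others.

Let $\mathrm{OPT}_k$ be the supremum of expected welfare over $k$-robust mechanisms. Let $\mathrm{PUB}$ be the supremum over public mechanisms and their equilibria, including mixed ones. A leak reveals nothing under a public mechanism. Conversely, the whole signal profile of an $(N-1)$-robust mechanism can be announced publicly. Hence

$$\mathrm{OPT}_0\ge\mathrm{OPT}_1\ge\dots\ge\mathrm{OPT}_{N-1}=\mathrm{PUB}.$$

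We need no result about which public equilibrium is best. Our lower bounds on $\mathrm{PUB}$ use only threshold equilibria, in which the cheapest agents move. So Theorems 1 and 2 also hold with $\mathrm{PUB}$ replaced by the value of the public linear program in [13].

Let $S=\{i:p_i(s_i)=1\}$ be the random set of agents who move for sure, so that $|S|\le n$. The next lemma is the only consequence of robustness that our upper bounds use.

**Lemma 1.** *Consider a $k$-robust mechanism. Let $Q\subseteq J\subseteq[N]$ with $|J|\le K$, and let $\mathcal E=\{S\cap J=Q\}$. Then*

$$\mathbb E[(\theta F(n)-r_j)\mathbf 1_{\mathcal E}]\ge0\ \text{ for } j\in Q,\qquad \mathbb E[(\theta F(n+1)-r_i)\mathbf 1_{\mathcal E}]\le0\ \text{ for } i\in J\setminus Q .$$

*The expected welfare is $W=\mathbb E\sum_{j\in S}(\theta F(n)-r_j)\ge0$.*

All proofs are in Appendix A.

## 3 Limits of Robust Signaling

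Suppose that a mover and a stayer see the same $K$ signals. They then hold the same beliefs, so their gains differ only through their costs and the congestion caused by one agent. With similar costs, the mover earns little on such an observation. A large surplus must therefore come from observations in which everyone moves. We turn this into a statement about polynomials.

Let $m$ be the largest $i\in[N]$ with $F(i)\ge r_i$, or $0$ if there is none. The case $m\le1$ is trivial, so the definitions below and Lemmas 2 and 3 assume $m\ge2$. With $r_{N+1}=\infty$, define a reference cost and each agent's advantage over it:

$$\rho=\min\{F(m),r_{m+1}\},\qquad z_j=\max\{\rho-r_j,0\}.$$

Then $r_m\le\rho\le r_{m+1}$ and $F(m+1)\le\rho\le F(m)$. Set

$$Z=\sum_{i\le m}(F(m)-r_i)=m(F(m)-\rho)+\sum_jz_j,\qquad D=(m-1)\Delta(m-1).$$

For a given $k$-robust mechanism with welfare $W$, define

$$Y=\theta F(n)-\rho,\qquad u=\frac{|[m]\setminus S|}{m},\qquad \Lambda=\mathbb E[\theta|S|\Delta(n)]+\sum_jz_j .$$

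The first lemma says that the surplus can be reweighted by a polynomial, at a price proportional to its coefficients.

**Lemma 2.** *Let $d\ge0$ and $L\ge1$ be integers with $dL\le k$, and let $v=1-(1-u)^L$. For every polynomial $g(x)=1+\sum_{l=1}^dc_lx^l$,*

$$W\le\sum_jz_j+\mathbb E\big[|S|\,Y g(v)\big]+\Lambda\sum_{l=1}^d|c_l| .$$

The second bounds the realized surplus, and shows that public signaling already earns the error terms up to a constant factor.

**Lemma 3.** *Let $B=\mathrm{PUB}/\beta$.*

*(i) In every realization, $|S|\,Y\le m(F(m)-\rho)+mDu$.*

*(ii) $Z\le B$, $D\le2B$ and $\Lambda\le16B$.*

It remains to make $u\,g(v)$ small without making the coefficients of $g$ too large.

**Lemma 4.** *For every $d\ge1$ there is a polynomial $g$ of degree $d$ with $g(0)=1$ whose coefficients have absolute values summing to at most $8^d$. For all $L\ge1$ and $u\in[0,1]$, with $v=1-(1-u)^L$, it satisfies $0\le g(v)\le1$ and $u\,g(v)\le1/(Ld^2)$.*

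With $L$ about $k/d$, these lemmas bound $W/B$ by a constant times $N/(kd)+8^d$. Choosing $d\le k$ to balance the two terms gives the main result of this section.

**Theorem 1.** *For every instance satisfying Assumption 1, every prior $\mu\in(0,1)$ and every $0\le k<N$,*

$$\mathrm{OPT}_k\le\frac{400}{\beta}\,G(N,k)\cdot\mathrm{PUB}.$$

## 4 A Matching Robust Mechanism

In this section we let $\rho=F(N)$ and $b=\Delta(N-1)$, and we assume

$$b>0,\qquad \rho-b/4\le r_i\le\rho\quad\text{for all } i. \tag{1}$$

Our mechanism draws a number $t$, tells a uniformly random set of $t$ agents to stay, and tells the rest to move. Write $(x)_y=x(x-1)\cdots(x-y+1)$. Given $t$, the probability that $K$ specified agents receive a specified list of recommendations containing $y$ "stay" entries is

$$h_y(t)=\frac{(t)_y\,(N-t)_{K-y}}{(N)_K}.$$

We want moving to be profitable when $y=0$ and almost neutral when the recommendations disagree. Exact neutrality for every such list would give only order $N/K^2$. To do better, we cancel the gains exactly only for $y$ below about $\ell$. The remaining errors fit inside the gap that congestion creates between a mover's payoff and that of a deviating stayer.

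Suppose that $G\ge128$, and set

$$d=\min\{K+1,\lfloor\ell\rfloor\},\qquad A=\Big\lfloor\frac{N}{64Kd}\Big\rfloor,\qquad t_j=Aj^2\ \ (1\le j\le d),\qquad t_*=8Ad^2 .$$

Since $1\le d\le2\min\{K,\ell\}$, we have $N/(64Kd)\ge G/128\ge1$. It follows that

$$A\ge\max\{1,G/256\},\qquad N\ge64K,\qquad t_*\le\frac{Nd}{8K}\le\frac N4 . \tag{2}$$

Define

$$\psi(t)=\frac{(N-t)_{K-d+1}}{(N)_{K-d+1}},\qquad \nu_j=\frac1{\psi(t_j)}\prod_{l\in[d]\setminus\{j\}}\frac{l^2}{l^2-j^2}.$$

**Lemma 5.** *The weight $\nu_j$ has sign $(-1)^{j-1}$, and $|\nu_j|\le2$. Moreover,*

$$\sum_{j=1}^d\nu_jh_0(t_j)=1,\qquad A\,\Big|\sum_{j=1}^d\nu_jh_y(t_j)\Big|\le h_y(t_*)\quad\text{for }1\le y\le K .$$

**Mechanism 1.** Let $\gamma=\beta/12$. The joint distribution of $(\theta,t)$ is as follows.

| Number of stayers $t$ | Probability $w(t)$ | $q(t)=\mathbb P(\theta=1\mid t)$ |
|---|---|---|
| $t_j$, for $1\le j\le d$ | $\gamma\lvert\nu_j\rvert/j^2$ | $\big(\rho+(-1)^{j-1}bt_j\big)/F(N-t_j)$ |
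| $t_*$ | $8\gamma$ | $(\rho+b/8)/F(N-t_*)$ |
| $0$ | remaining probability of $\theta=1$ | $1$ |
| $N$ | remaining probability of $\theta=0$ | $0$ |

Given $(\theta,t)$, the set of stayers is uniform among sets of size $t$. Each agent receives only her own recommendation and follows it.

**Lemma 6.** *If (1) holds and $G\ge128$, then Mechanism 1 is well defined and $k$-robust, and its welfare is at least $\gamma ANb$. If the inequalities in (1) are strict, so are all incentive constraints in Definition 1.*

Public signals do much worse on these instances.

**Lemma 7.** *If (1) holds and $\eta(n)\le\eta(N-1)$ for all $n$, then $0<\mathrm{PUB}\le\frac54Nb$.*

The condition on $\eta$ holds for every decreasing affine $F$. It also holds for $F(n)=n^{-\alpha}$ with $0<\alpha\le1$. In that case $\eta(n)=n((1+1/n)^\alpha-1)$ for $1\le n<N$, which is nondecreasing because $x\mapsto(1+x)^\alpha$ is concave.

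**Theorem 2.** *Let $F$ satisfy Assumption 1 and $\eta(n)\le\eta(N-1)$ for all $n$, and suppose that (1) holds. Then for every prior $\mu\in(0,1)$ and every $0\le k<N$,*

$$\mathrm{OPT}_k\ge\frac{\beta}{4000}\,G(N,k)\cdot\mathrm{PUB}>0 .$$

**Remark.** The instance does not depend on $k$, so a single instance matches Theorem 1 for all $k$ at once. Condition (1) contains an open set of cost vectors. The advantage therefore depends neither on equal costs nor on tie-breaking.

## 5 Large Markets with Affine Sharing

The constants in Theorems 1 and 2 are far apart. For one family of markets we can find the exact limit. Let

$$F(n)=1+b(N-n),\qquad b=N^{-3}, \tag{3}$$

which satisfies Assumption 1. When all costs equal $1$, the social optimum is $\mu b\lfloor N^2/4\rfloor$.

**Theorem 3.** *Fix $k\ge0$ and $\mu\in(0,1)$. Let $F$ be as in (3), and let all costs equal $1$. As $N\to\infty$, the ratio of $\mathrm{OPT}_k$ to the social optimum tends to*

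$$\frac{4}{\kappa\,(k+2)^2},\qquad\text{where }\ \kappa=\begin{cases}1,&k\text{ even},\\[2pt] \cos^2\dfrac{\pi}{2(k+2)},&k\text{ odd}.\end{cases}$$

| Leaks $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Limiting fraction | $1$ | $16/27$ | $1/4$ | $\approx0.177$ | $1/9$ |

These mechanisms rely on agents being interchangeable. If one agent has a slightly higher cost than the rest, she can never be told to move while another stays. A single leak then removes almost all of the surplus.

**Theorem 4.** *Fix $\mu\in(0,1)$. Let $F$ be as in (3), with $r_1=\dots=r_{N-1}=1-2b$ and $r_N=1$. Full disclosure has an equilibrium with welfare $3\mu b(N-1)$. As $N\to\infty$,*

$$\mathrm{OPT}_1=(1+o(1))\cdot3\mu b(N-1),\qquad \mathrm{OPT}_0\ge(1-o(1))\,\frac N{12}\,\mathrm{OPT}_1 .$$

For a fixed prior, Theorem 1 gives $\mathrm{OPT}_0=O(N)\cdot\mathrm{PUB}$, and $\mathrm{PUB}\le\mathrm{OPT}_1$. The worst-case price of one leak is therefore $\Theta(N)$. Theorem 4 also shows that the cost interval in (1) has the right order of width: Theorem 2 would be false with $2b$ in place of $b/4$.

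## 6 Discussion

The private and public problems of [13] are the two ends of a scale indexed by the number of leaks. For a fixed prior, we have determined the largest advantage over public signaling at every point of that scale. Whether a given market attains it depends on how differences in cost compare with the congestion caused by one agent. In the markets of Theorem 2, an unbounded advantage survives any sublinear number of leaks. In those of Theorem 4, it does not survive one.

We have not optimized the dependence on the prior, and we do not address the complexity of computing $\mathrm{OPT}_k$ for unequal costs. Our bounds also concern mechanisms under which leaks change nobody's action. A principal who knows the leakage network, or who lets agents respond to leaks, faces a different problem and may do better.

## References

[1] R. J. Aumann. Agreeing to disagree. *Annals of Statistics*, 4(6), 1976.

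[2] Y. Babichenko, I. Talgam-Cohen, H. Xu, and K. Zabarnyi. Multi-channel Bayesian persuasion. In *ITCS*, 2022.

[3] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

[4] A. Bogdanov and C. Williamson. Approximate bounded indistinguishability. In *ICALP*, 2017.

[5] O. Candogan and M. Wu. Information design for spatial resource allocation. arXiv:2307.08040, 2023.

[6] N. Haghtalab, M. Qiao, and K. Yang. Leakage-robust Bayesian persuasion. In *EC*, 2025. arXiv:2411.16624.

[7] X. Huang and E. Viola. Approximate degree, weight, and indistinguishability. *ACM Transactions on Computation Theory*, 14(1), 2022.

[8] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.

[9] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

[10] P. Milgrom and N. Stokey. Information, trade and common knowledge. *Journal of Economic Theory*, 26(1), 1982.

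[11] J. Nachbar and H. Xu. The power of signaling and its intrinsic connection to the price of anarchy. arXiv:2009.12903, 2020.

[12] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[13] P. Yang, K. Iyer, and P. Frazier. Information design in spatial resource competition. arXiv:1909.12723, 2019.

[14] C. Zhou, T. H. Nguyen, and H. Xu. Algorithmic information design in multi-player games: Possibility and limits in singleton congestion. arXiv:2109.12445, 2021.

## Appendix A: Proofs

**Proof of Lemma 1.** The event $\mathcal E$ is determined by $s_J$. For $j\in Q$, on $\mathcal E$ we have $p_j(s_j)=1$ and $X_j=\theta F(n)-r_j$. For $i\in J\setminus Q$, on $\mathcal E$ we have $p_i(s_i)<1$ and $X_i\ge\theta F(n+1)-r_i$. Both inequalities follow by averaging Definition 1 over the values of $s_J$ in $\mathcal E$.

The expected utility of agent $i$ is $\mathbb E\big[p_i(s_i)\,\mathbb E[X_i\mid s_i]\big]\ge0$. Signals with $0<p_i(s_i)<1$ have $\mathbb E[X_i\mid s_i]=0$, so only the event $i\in S$ contributes. ∎

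**Proof of Lemma 2.** Since $\theta F(n)-r_j\le Y+z_j$, Lemma 1 gives

$$0\le W\le\sum_jz_j+\mathbb E[|S|Y]. \tag{4}$$

It therefore suffices to show that $\big|\mathbb E[|S|Yv^l]\big|\le\Lambda$ for $1\le l\le d$.

Fix an agent $j$ and $l$ lists, each consisting of $L$ agents from $[m]$, with repetitions allowed. Let $J$ consist of $j$ and all listed agents, so that $|J|\le K$. Let $\mathcal F$ be the event that $j\in S$ and every list contains an agent outside $S$.

The event $\mathcal F$ is a disjoint union of events $\mathcal E=\{S\cap J=Q\}$. For each of them, $j\in Q$ and some $i\le m$ lies in $J\setminus Q$. Apply Lemma 1 to $j$ and to $i$, using $r_j\ge\rho-z_j$ and $r_i\le\rho$. This gives

$$-z_j\,\mathbb P(\mathcal E)\le\mathbb E[Y\mathbf 1_{\mathcal E}]\le\mathbb E[\theta\Delta(n)\mathbf 1_{\mathcal E}].$$

Summing over these events,

$$\big|\mathbb E[Y\mathbf 1_{\mathcal F}]\big|\le\mathbb E[\theta\Delta(n)\mathbf 1\{j\in S\}]+z_j .$$

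Now draw all entries of the lists independently and uniformly from $[m]$. For a given $S$, the average of $\mathbf 1_{\mathcal F}$ is $\mathbf 1\{j\in S\}v^l$. Averaging the last inequality and summing over $j$ proves the claim. ∎

**Proof of Lemma 3.** (i) Let $\sigma=|S|$. The right side is nonnegative. The left side is nonpositive if $\sigma=0$, and also if $\sigma>m$, since then $F(n)\le F(m+1)\le\rho$.

Suppose that $1\le\sigma\le m$. Concavity of $H$ and the identity $H(m)-H(m-1)=F(m)-D$ give

$$\sigma\theta F(n)\le H(\sigma)\le H(m)-(m-\sigma)(F(m)-D)=\sigma F(m)+(m-\sigma)D .$$

Subtract $\sigma\rho$, and use $\sigma\le m$ and $m-\sigma\le mu$.

(ii) Every equilibrium under a common belief $q\in[0,1]$ has welfare at most $B$. Indeed, the principal can send a public signal whose joint probabilities with $\theta=1$ and $\theta=0$ are $\beta q$ and $\beta(1-q)$. This signal has probability $\beta$ and induces the belief $q$. After the complementary signal, let the agents play a threshold equilibrium, whose welfare is nonnegative.

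At $q=1$, it is an equilibrium for exactly the agents in $[m]$ to move. Hence $Z\le B$.

Let $1\le i<m$ and $q=r_{i+1}/F(i+1)\le1$. At this belief it is an equilibrium for exactly the agents in $[i]$ to move. Its welfare is at least $i(qF(i)-r_{i+1})=r_{i+1}\eta(i)$. Since $\eta(i)\le1$ and $0\le F(m)-r_{i+1}\le Z$, we obtain

$$F(m)\eta(i)\le r_{i+1}\eta(i)+Z\le2B\qquad(1\le i<m). \tag{5}$$

In particular, $D=F(m)\eta(m-1)\le2B$.

To bound $\mathbb E[\theta|S|\Delta(n)]$, we split the values of $n$ into three ranges.

*Range $n<m$.* By (5), $|S|\Delta(n)\le\eta(n)F(n+1)\le2BF(n+1)/F(m)$. Apply Lemma 1 with $J=\{i\}$ and $Q=\varnothing$, and average over $i\le m$. This gives $\mathbb E[\theta F(n+1)u]\le F(m)$. When $n<m$, we also have

$$(1-u)F(n+1)\le\frac{nF(n+1)}m\le\frac{H(n+1)}m\le F(m).$$

So $\mathbb E[\theta F(n+1)\mathbf 1\{n<m\}]\le2F(m)$, and this range contributes at most $4B$.

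*Range $m\le n\le2m$.* Here $|S|\Delta(n)\le2m\Delta(m-1)\le4D\le8B$.

*Range $n>2m$.* By convexity,

$$-Y\ge F(m+1)-F(n)\ge(n-m-1)\Delta(n)\ge m\Delta(n).$$

So this range contributes at most $\mathbb E[(|S|Y)^-]/m$, where $x^{\pm}=\max\{\pm x,0\}$. By (4) and part (i),

$$\mathbb E[(|S|Y)^-]\le\sum_jz_j+\mathbb E[(|S|Y)^+]\le Z+mD .$$

The contribution is thus at most $Z/m+D\le3B$.

Adding the three ranges and $\sum_jz_j\le Z\le B$ gives $\Lambda\le16B$. ∎

**Proof of Lemma 4.** Let $T_d$ be the Chebyshev polynomial, defined by $T_d(\cos\varphi)=\cos d\varphi$. Set

$$g(x)=(1-x)\,\frac{1-T_d(1-2x)}{2d^2x}.$$

This is a polynomial of degree $d$, since $T_d(1)=1$. For $x=\sin^2\varphi$ we have

$$g(x)=\cos^2\varphi\,\Big(\frac{\sin d\varphi}{d\sin\varphi}\Big)^2 .$$

Hence $g(0)=1$, and $0\le g(x)\le\min\{1,(1-x)/(d^2x)\}$ on $(0,1]$.

The probability of at least one success in $L$ independent trials is at least the probability of exactly one. So $v\ge Lu(1-u)^{L-1}\ge Lu(1-v)$, which gives $u\,g(v)\le1/(Ld^2)$.

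Let $\tau_d$ be the sum of the absolute coefficients of $T_d(1-2x)$. Then $\tau_0=1$ and $\tau_1=3$. The recurrence $T_{d+1}(y)=2yT_d(y)-T_{d-1}(y)$ gives $\tau_{d+1}\le6\tau_d+\tau_{d-1}$, so $\tau_d\le8^d$. The corresponding sum for $g$ is at most $2\tau_d/(2d^2)\le8^d$. ∎

**Proof of Theorem 1.** If $m=0$, no action profile has positive welfare. If $m=1$, every mover other than agent 1 loses money whenever two or more agents move. Welfare is then at most $\theta(F(1)-r_1)$, which full disclosure attains. In both cases $\mathrm{OPT}_k=\mathrm{PUB}$.

The inequality $\log_2(2x)\le2\sqrt x$ for $x\ge1$ gives

$$1\le\sqrt{N/K}\le\frac{2N}{K\ell}\le2G. \tag{6}$$

This settles the case $m\le1$, so assume $m\ge2$.

If $k=0$, then $G=N$. By (4) and Lemma 3, $W\le Z+mD\le3GB$.

If $k\ge1$, take $d=\min\{k,\lceil\ell/6\rceil\}$ and $L=\lfloor k/d\rfloor$. Lemmas 2, 3 and 4 give

$$W\le Z+\frac{mD}{Ld^2}+8^d\Lambda\le B\Big(1+\frac{2N}{Ld^2}+16\cdot8^d\Big).$$

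We have $2Ld\ge(L+1)d\ge K$ and $d\ge\min\{K,\ell\}/6$, so $N/(Ld^2)\le12G$. By (6), $8^d\le8\cdot2^{\ell/2}=8\sqrt{2N/K}\le23G$. Therefore $W\le(2+24+368)\,GB\le400\,GB$. ∎

**Proof of Lemma 5.** For integers $0\le c\le K$ and $0\le t\le N/4$,

$$\frac{(N-t)_c}{(N)_c}=\prod_{l=0}^{c-1}\Big(1-\frac t{N-l}\Big)\ge\Big(1-\frac{2t}N\Big)^K\ge\exp\Big(-\frac{4Kt}N\Big). \tag{7}$$

Here we used $K\le N/2$, and $1-x\ge\exp(-2x)$ for $0\le x\le1/2$.

The numbers $\lambda_j=\psi(t_j)\nu_j=\prod_{l\ne j}t_l/(t_l-t_j)$ are Lagrange weights. That is, $\sum_j\lambda_jf(t_j)=f(0)$ for every polynomial $f$ of degree less than $d$. Factoring $l^2-j^2=(l-j)(l+j)$ gives

$$\lambda_j=\frac{2(-1)^{j-1}(d!)^2}{(d-j)!\,(d+j)!}=2(-1)^{j-1}\prod_{l=1}^j\Big(1-\frac{2l-1}{d+l}\Big).$$

So $|\lambda_j|\le2\exp(-j^2/(2d))$. By (7) and the choice of $A$, $\psi(t_j)\ge\exp(-j^2/(16d))$. This proves the claims about the sign and size of $\nu_j$.

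Suppose that $y<d$. Then

$$(N-t)_{K-y}=(N-t)_{K-d+1}\,(N-t-K+d-1)_{d-1-y},$$

so $h_y/\psi$ is a polynomial in $t$ of degree $d-1$. Hence $\sum_j\nu_jh_y(t_j)=h_y(0)/\psi(0)$. This equals $1$ for $y=0$ and $0$ for $1\le y<d$.

Now suppose that $d\le y\le K$. Then $d=\lfloor\ell\rfloor$, so $A\le N/K\le2^d$. Since $t_j\le t_*/8$, we have $(t_j)_y\le8^{-y}(t_*)_y$. By (7) and (2),

$$(N-t_j)_{K-y}\le(N)_{K-y}\le\exp(d/2)\,(N-t_*)_{K-y}\le2^d(N-t_*)_{K-y}.$$

Thus $h_y(t_j)\le4^{-d}h_y(t_*)$, and

$$A\sum_j|\nu_j|\,h_y(t_j)\le2^d\cdot2d\cdot4^{-d}\,h_y(t_*)\le h_y(t_*).\qquad∎$$

**Proof of Lemma 6.** Let $\mathcal T=\{t_1,\dots,t_d,t_*\}$. By (2), $1\le t\le N/4$ for every $t\in\mathcal T$.

*The mechanism is well defined.* Convexity of $F$ and monotonicity of $H$ give

$$\rho+bt\le F(N-t)\le\frac{N\rho}{N-t}\le\frac{4\rho}3\qquad(t\in\mathcal T).$$

Since $\eta(N-1)\le1$, we have $(N-1)b\le\rho$, and so $bt\le\rho/3$. Hence $1/2\le q(t)\le1$ on $\mathcal T$. The total probability of $\mathcal T$ is at most $\gamma(\pi^2/3+8)<\beta$. The remaining probabilities of both states are therefore positive.

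*Incentives.* It suffices to consider observations of exactly $K$ recommendations, since a smaller observation is a disjoint union of these. Define

$$P_y=\sum_{t\in\mathcal T}w(t)h_y(t),\qquad R_y=\sum_{t\in\mathcal T}w(t)\big(q(t)F(N-t)-\rho\big)h_y(t).$$

By construction, $R_y=\gamma b\big(A\sum_j\nu_jh_y(t_j)+h_y(t_*)\big)$. Lemma 5 then gives

$$R_0\ge\gamma bA,\qquad 0\le R_y\le2\gamma b\,h_y(t_*)\le\frac b4P_y\quad(1\le y\le K). \tag{8}$$

Let $\mathcal E$ be an observation of agent $i$ with $y$ "stay" entries, counting her own recommendation. If she is told to move, then $t=N$ is impossible, and $t=0$ gives her $\rho-r_i$. Hence

$$\mathbb E[X_i\mathbf 1_{\mathcal E}]=R_y+(\rho-r_i)\,\mathbb P(\mathcal E)\ge0 . \tag{9}$$

If she is told to stay, then $y\ge1$ and $t=0$ is impossible. For $t\in\mathcal T$ we have $\Delta(N-t)\ge b$ and $q(t)\ge1/2$, so $q(t)F(N-t+1)\le q(t)F(N-t)-b/2$. Together with (8), this gives

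$$\mathbb E[X_i\mathbf 1_{\mathcal E}]\le\Big(\rho-r_i-\frac b4\Big)P_y-r_i\,\mathbb P(\mathcal E,\ t=N)\le0 . \tag{10}$$

In this case $\mathbb P(\mathcal E)=P_y+\mathbb P(\mathcal E,\ t=N)$, and $r_i>0$. So if $\rho-b/4<r_i<\rho$ and $\mathbb P(\mathcal E)>0$, both (9) and (10) are strict.

*Welfare.* Fix agent $i$ and a set of $K$ agents containing her. Her expected utility is the sum of (9) over the observations in which she is told to move. Every term is nonnegative, and the term with $y=0$ is at least $\gamma bA$. Summing over the agents completes the proof. ∎

**Proof of Lemma 7.** Under (1) we have $m=N$. Lemma 3 gives $\mathrm{PUB}\ge\beta(N-1)b/2>0$.

For the upper bound, condition on a public signal, so that $S$ is fixed. Only agents in $S$ earn a nonzero expected utility. If $S=[N]$, each agent earns at most $\rho-r_j\le b/4$.

Otherwise some agent $i$ lies outside $S$, and her incentive constraint gives $\mathbb E[\theta F(n+1)]\le r_i\le\rho$. Each $j\in S$ therefore earns at most $\mathbb E[\theta\Delta(n)]+b/4$. Moreover,

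$$|S|\,\mathbb E[\theta\Delta(n)]\le\mathbb E[\theta\,\eta(n)F(n+1)]\le\eta(N-1)\rho=(N-1)b .$$

Welfare is thus at most $\frac54Nb$ after every signal. ∎

**Proof of Theorem 2.** Lemma 7 gives $\mathrm{PUB}>0$. If $G<128$, the claim follows from $\mathrm{OPT}_k\ge\mathrm{PUB}$. Otherwise, Lemmas 6 and 7 and (2) give

$$\frac{\mathrm{OPT}_k}{\mathrm{PUB}}\ge\frac45\gamma A=\frac{\beta A}{15}\ge\frac{\beta G}{3840}.\qquad∎$$

**Proof of Theorem 3.** Let $M=k+2$. We must show that $\mathrm{OPT}_k=(1+o(1))\,\mu bN^2/(\kappa M^2)$.

Define $f(x)=\big(1-T_M(1-2\kappa x)\big)/2$, so that $f(x)=\sin^2M\varphi$ when $\kappa x=\sin^2\varphi$. Then $0\le f\le1$ on $[0,1]$, $f(0)=0$ and $f'(0)=\kappa M^2$. The point $x=1$ corresponds to $\varphi=\pi/2$ when $M$ is even, and to $\varphi=(M-1)\pi/(2M)$ when $M$ is odd. In both cases $f(1)=0$. Hence

$$g(x)=\frac{f(x)}{\kappa M^2x(1-x)}$$

is a polynomial of degree $k$ that is nonnegative on $[0,1]$ and has $g(0)=1$.

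*Upper bound.* In this instance $m=N$, $\rho=1$, all $z_j$ vanish, and $\Lambda\le Nb$. Also,

$$|S|Y\le\theta\,|S|\,b\,(N-|S|)=\theta bN^2u(1-u).$$

Lemma 2 with $L=1$ and $d=k$ gives $\mathrm{OPT}_k\le\mu bN^2/(\kappa M^2)+O(Nb)$, where the implied constant depends only on $k$.

*Lower bound.* For $1\le j\le K=M-1$, let $u_j=\kappa^{-1}\sin^2(j\pi/(2M))$. Then $0<u_1<\dots<u_K\le1$. For odd $j$, we have $u_j<1$ and $f(u_j)=1$. For even $j$, the point $u_j$ is a double zero of $f$, so $g(u_j)=0$ even if $u_j=1$.

The Lagrange weights $\lambda_j=\prod_{l\ne j}u_l/(u_l-u_j)$ have signs $(-1)^{j-1}$. Applying them to $g$ gives

$$\sum_{j\text{ odd}}\frac{\lambda_j}{u_j(1-u_j)}=\kappa M^2 . \tag{11}$$

For large $N$, the integers $t_j=\lfloor(N-1)u_j\rfloor$ are distinct and lie in $[1,N-1]$. Their Lagrange weights $\lambda'_j=\prod_{l\ne j}t_l/(t_l-t_j)$ converge to $\lambda_j$. For a constant $c>0$, put

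$$x_j=\frac{c\,bN^2\lambda'_j}{N-t_j}.$$

As in Section 4, tell a uniformly random set of $t$ agents to stay, where

$$\mathbb P(\theta=1,\ t=t_j)=\frac{x_j}{bt_j}\ \ (j\text{ odd}),\qquad \mathbb P(\theta=0,\ t=t_j)=-x_j\ \ (j\text{ even}).$$

Choose $c$ so that the probabilities with $\theta=1$ sum to $\mu$. By (11), $c\to\mu/(\kappa M^2)$. The listed probabilities with $\theta=0$ sum to $O(bN^2)=o(1)$. Assign the remaining probability $1-\mu-o(1)$ to $\theta=0$ and $t=N$.

A mover earns $bt$ when $\theta=1$ and $-1$ when $\theta=0$. For $y<K$, the function $h_y(t)/(N-t)$ is a polynomial of degree $K-1$. So an agent who is told to move, and whose observation $\mathcal E$ of $K$ recommendations has $y$ "stay" entries, has

$$\mathbb E[X_i\mathbf 1_{\mathcal E}]=\sum_jx_jh_y(t_j)=c\,bN\cdot\mathbf 1\{y=0\}.$$

For an agent who is told to stay and sees $1\le y<K$ such entries, $\mathbb E[X_i\mathbf 1_{\mathcal E}]$ is at most the same sum, which is $0$. For $y=K$, it is at most $bN-(1-\mu-o(1))$, which is negative for large $N$. The mechanism is therefore $k$-robust. Each agent earns $c\,bN$, so the welfare is $c\,bN^2$. ∎

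**Proof of Theorem 4.** Under full disclosure, it is an equilibrium for the first $N-1$ agents to move when $\theta=1$ and for nobody to move otherwise. Each mover earns $F(N-1)-(1-2b)=3b$. Hence $\mathrm{OPT}_1\ge3\mu b(N-1)$.

Now consider any $1$-robust mechanism and any $j<N$. Apply Lemma 1 to both agents on the event $\mathcal E=\{N\in S,\ j\notin S\}$, and subtract the two inequalities. This gives $\mathbb E[(\theta\Delta(n)-2b)\mathbf 1_{\mathcal E}]\ge0$. Since $\Delta(n)\le b$, it follows that $\mathbb P(\mathcal E)=0$.

Thus $N\in S$ implies $S=[N]$ almost surely. On that event, agent $N$ earns at most $0$ and every other agent earns at most $2b$.

On the event $\mathcal F=\{j\in S,\ N\notin S\}$, Lemma 1 applied to agent $N$ gives

$$\mathbb E[(\theta F(n)-r_j)\mathbf 1_{\mathcal F}]\le\mathbb E[(\theta F(n+1)-1)\mathbf 1_{\mathcal F}]+3b\,\mathbb P(\mathcal F)\le3b\,\mathbb P(\mathcal F).$$

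So the expected utility of agent $j$ is at most $3b\,\mathbb P(j\in S)$. Her own incentive constraint gives $r_j\,\mathbb P(j\in S)\le\mu F(1)$. Therefore

$$\mathrm{OPT}_1\le3\mu b(N-1)\,\frac{F(1)}{1-2b}=(1+o(1))\cdot3\mu b(N-1).$$

Finally, suppose that there is no leakage. Reveal $\theta$ to the first $\lfloor N/2\rfloor$ agents, who move exactly when $\theta=1$. Tell the others nothing, and let them stay. For large $N$ we have $\mu F(1)<1-2b$, so this is an equilibrium. Its welfare is at least $\mu b\lfloor N^2/4\rfloor$, which is $(1-o(1))\,\frac N{12}\,\mathrm{OPT}_1$. ∎
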